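# Subsidy design without information avoidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who share costs can be hurt by free public information, and will then try to keep it from being collected. Balcan, Pozzi and Sharma [BPS24] proposed subsidy as a remedy both for this behavior and for inefficient equilibria, and showed that optimizing the subsidy is NP-hard. We show that in every Bayesian cost-sharing game both problems can be removed together at *no net cost* to the central agent, using fees that each agent is free to decline. For any prior and any known plan of inspections, the equilibrium is unique and socially optimal, and every agent has non-negative expected Value of Information at every step.

What must be given up is resistance to coalitions, and we determine how much. With $n$ agents and $m$ actions, our scheme charges no coalition more than $O(\log n\log m)$ times its stand-alone cost. The best factor possible for self-financing schemes is $(\frac12+o(1))\ln^2 n$. If the order of inspections is unknown, the best factor is exactly $n$, but it is $1$ in undirected broadcast networks. Finally, we give polynomial-time algorithms that replace knowledge of the prior by samples or by online learning.

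## 1 Introduction

A single decision maker never loses, in expectation, from free information. A member of a group can. Suppose that several towns share a water plant, and a survey may show that all but one of them can drill cheap wells. The remaining town would be left to pay for the plant, so it opposes the survey.

Balcan, Pozzi and Sharma [BPS24], following Lin et al. [LBBP23], ask how a central agent should respond. They set two objectives: a Price of Anarchy equal to one, and non-negative Value of Information for every agent. They compute subsidies for two-agent maintenance games, prove hardness in general, and bound the sample complexity of learning the best subsidy vector. Their results leave open whether both objectives are affordable in a large game.

Subsidy alone may have to pay almost the whole cost of the system (Example 1). We therefore let the central agent recover its spending through fees. Compulsory fees would make the problem trivial, since each agent could be assigned $1/n$ of the optimal social cost. Our agents sign nothing in advance. After any amount of information has arrived, they may walk away, alone or in groups.

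**Games studied.** We study the Bayesian fair cost-sharing game of [BPS24]. We allow correlated priors and any finite sequence of adaptive, noisy public inspections. Some results hold for general cost-sharing games, including network design. Our lower bounds use only independent costs and exact inspections of single actions.

**Summary of contributions.** Call a scheme *information-proof* if no inspection raises any agent's expected cost. Call it *$\alpha$-stable* if no coalition pays more than $\alpha$ times the cost of serving itself.

- **(a)** Both objectives can always be met exactly, with a balanced budget and voluntary participation. The scheme is $O(\log n\log m)$-stable (Theorem 3.1).
- **(b)** The best stability factor of self-financing, information-proof schemes is $(\frac12+o(1))\ln^2 n$ in the worst case. It is $(1+o(1))\ln n$ when all prior and posterior games have non-empty cores (Theorems 3.3 and 3.4). The upper bounds do not depend on the prior or on the numbers of actions and inspections.
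- **(c)** If the order of inspections is unknown, we find the best factor for every set system. It can equal $n$. In undirected networks it is at most $2$ for multicast and $1$ for broadcast (Theorems 4.1 and 4.2).
- **(d)** The fees in (b) have a polynomial-time version that can be estimated from samples. An online algorithm that knows neither priors nor plans makes the average gain from blocking inspections vanish (Theorems 5.1 and 5.2).

The idea behind (b) is to charge the social value of each future inspection in advance, to the agents who are expensive to serve just before it occurs.

### 1.1 Related Work

**Value of Information.** Harmful public information goes back to Hirshleifer [Hir71]. Bassan et al. [BGSZ03] give conditions under which all players of a fixed game prefer more information. The papers [AEFT12, FPM23] bound the effect of information on total welfare. The closest work is [LBBP23, BPS24]. We know of no earlier guarantee of non-negative Value of Information for each agent in general $n$-agent cost-sharing games. Charging early for later risks is familiar from guaranteed renewable insurance [PKH95], which has no coalition constraints.

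**Subsidy and stability.** Buchbinder et al. [BLNO08] finance subsidies by taxes in cost-sharing games. Promises that are never invoked in equilibrium are studied by Monderer and Tennenholtz [MT04], and we use one in Proposition 2.1. Without inspections, the best stability factor is the set cover integrality gap, $(1+o(1))\ln n$ in the worst case [Chv79, MBR10].

**Cost shares that change over time.** Monotonicity in the costs can conflict with the core [You85]. Monotonicity in the set of agents costs a factor $\Theta(n)$ for set cover [IMM08], and Theorem 4.1 is in that spirit. Cheng and Tan [CT26] compute subsidies that keep shares stable and non-increasing as agents arrive. Cores under uncertainty without commitment are studied in [HH11] and surveyed in [GL26]. Those solution concepts do not require each agent to gain from each signal.

**Techniques.** Theorem 3.1 runs a potential argument from online packing [BN09] backwards in time. Lemma 3.2 combines the Doob decomposition with a stopping argument of the kind used for classical martingale inequalities [Gar73]. The fee vectors in Theorem 4.2 are those of Bird's irreducible core [Bir76]. Theorem 5.2 is an approachability argument [Bla56].

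## 2 Notation, setup and a motivating example

There are $n\ge2$ agents $N$ and $m$ actions $\mathcal A$. Action $a$ is available to the agents in $f(a)$, and $\mathcal A_i\neq\emptyset$ is the set of actions available to agent $i$. Each agent picks one action, and the cost $c(a)\ge0$ is divided equally among the users of $a$. We call this a *cost-sharing game*. In a *general cost-sharing game*, each strategy of an agent is a set of actions, such as the edges of a path.

Let $C_c(S)$ be the least cost of a set of actions that serves all agents in $S$. It is monotone and subadditive in $S$. As a minimum of linear functions, it is concave in $c$. We write $y(S)=\sum_{i\in S}y_i$ and $H_k=\sum_{j\le k}1/j$.

Costs are drawn from a common prior. An *inspection plan* produces $T$ public signals, each with finitely many values. The choice of an inspection may depend on earlier signals. Let $\mathbb E_t$ denote expectation given the first $t$ signals, and put
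$$c_t=\mathbb E_t[c],\qquad C_t=C_{c_t},\qquad \mathsf{OPT}_t=C_t(N).$$
The game is played once, with costs $c_t$, at whichever stage $t$ the inspections end. By Jensen's inequality,
$$C_t(S)\ge \mathbb E_t\,C_{t+1}(S).\tag{1}$$

**Definition 1 (Scheme).** A scheme specifies fees $y_t\in\mathbb R^n_{\ge0}$ as a function of the first $t$ signals. If the game is played at stage $t$, the central agent pays for an optimal solution and offers its use to agent $i$ for the fee $y_{t,i}$. Agents who decline play the original game among themselves, without access to the central agent's purchases. If all accept, the *net subsidy* is $\mathsf{OPT}_t-y_t(N)$.

We assume that indifferent agents accept. An arbitrarily small bonus for accepting has the same effect.

**Definition 2.** A scheme has the following properties if the stated condition holds after every history.

- *Information-proof:* $y_t\ge\mathbb E_t\,y_{t+1}$ coordinatewise, for $t<T$.
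- *Self-financing:* $y_t(N)\ge\mathsf{OPT}_t$. It is *budget-balanced* if equality holds.
- *Voluntary:* $y_{t,i}\le C_t(\{i\})$ for all $i$.
- *$\alpha$-stable:* $y_t(S)\le\alpha\,C_t(S)$ for all $S\subseteq N$.

The difference $y_{t,i}-\mathbb E_t\,y_{t+1,i}$ is the *expected* Value of Information of [BPS24]. By optional stopping, under an information-proof scheme no agent gains from any rule for ending the inspections early. The paper [BPS24] also asks for non-negative value after each separate outcome. That stronger condition is incompatible with budget balance even for one agent with one action, since the news may be bad.

The next proposition translates these properties into statements about equilibria.

**Proposition 2.1.** *Fix a stage, and let $y$ be the fee vector.*

*(a) Suppose $y$ is voluntary and $\alpha$-stable, with $\alpha\ge1$. Let the central agent promise that an accepting agent never pays more than she would by declining and best responding. Then the only pure Nash equilibrium is for all agents to accept, and they pay $y$. Thus the Price of Anarchy, counting the net subsidy, is one. No coalition $S$ can deviate so as to pay less than $y(S)/\alpha$ in total.*

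*(b) If $y$ is $1$-stable, the same conclusions hold without the promise.*

*Proof.* (a) Accepting is never worse than declining, so all agents accept. Declining alone would cost $C(\{i\})\ge y_i$, so the promise is not invoked.

Now let $S$ deviate, and let $S'$ consist of its members who decline or invoke the promise. The decliners pay for all actions that they use. An agent who invokes the promise pays at least the cost of those actions in her best response that no decliner uses. Hence $S'$ pays at least $C(S')\ge y(S')/\alpha$, while $S\setminus S'$ pays its fees.

(b) A non-empty set $D$ of decliners pays at least $C(D)\ge y(D)$. So it saves nothing in total, and one of its members weakly prefers to accept. ∎

### 2.1 Why subsidy alone is not enough

**Example 1.** Action $a$ costs $1$ and is available to everyone. Action $b$ is available to agents $2,\dots,n$. It costs $0$ with probability $1-\delta$ and $n/\delta$ otherwise. The plan is to inspect $b$. The optimal cost is always $1$, and before the inspection the only optimum is for all agents to use $a$.

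Consider any non-negative subsidies without fees, conditional on the inspection or not, that meet both objectives. Agent 1 pays at most $1/n$ before the inspection, and hence at most $1/n$ in expectation after it. In a posterior equilibrium, every other agent pays at most $0$ if $b$ is free and at most $1$ otherwise. The expected subsidy is therefore at least $1-1/n-\delta n$.

In contrast, the constant fees $(1,0,\dots,0)$ are information-proof, budget-balanced and $1$-stable.

## 3 Subsidy design for a known inspection plan

### 3.1 Both objectives with a balanced budget

We construct fees from the last stage to the first. At each history we average the fees of the next stage, and then raise them until they cover the current optimum. To keep coalitions from being overcharged, we maintain an invariant that is jointly convex in costs and fees, so that it survives the averaging.

**Theorem 3.1.** *Every cost-sharing game, with any prior and any inspection plan, has a scheme that is information-proof, budget-balanced, voluntary and $\alpha$-stable, where*
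$$\alpha=4\,(2+\lceil\log_2m\rceil)\,(2H_n+1).$$

*Proof.* Let $q=2+\lceil\log_2 m\rceil$. For costs $c$ and fees $y\ge0$, put $d_i=\min_{a\in\mathcal A_i}c(a)$ and
$$r_a(y)=\frac{y(f(a))}{\alpha\,c(a)},\qquad \Psi_a(y)=c(a)\,r_a(y)^q,\qquad x_a=r_a(y)^{q-1},\qquad x(i)=\sum_{a\in\mathcal A_i}x_a,$$
with $0/0=0$. If $c(a)>0$ and $i\in f(a)$, then $\partial\Psi_a/\partial y_i=(q/\alpha)x_a$. Let $y^B$ agree with $y$ on $B$ and vanish elsewhere. Call $(c,y)$ *admissible* if

1. $y_i\le d_i$ for every $i$;
2. $y(f(a))\le\alpha\,c(a)$ for every $a$;
3. $\sum_a\Psi_a(y^B)\le (q/\alpha)\,y(B)$ for every $B\subseteq N$.

Conditions 1 and 2 are systems of linear inequalities in $(c,y)$. The function $(u,v)\mapsto u^q/v^{q-1}$ is convex on the cone $0\le u\le\alpha v$. So the admissible pairs form a convex set.

*Step 1: construction.* At stage $T$ start from $y=0$. At a stage $t<T$ start from $y=\mathbb E_t\,y_{t+1}$. Since $c_t=\mathbb E_t\,c_{t+1}$, the pair $(c_t,y)$ is admissible by induction. For $i=1,\dots,n$ in turn, raise $y_i$ continuously until $y_i=d_i$ or $x(i)\ge1$. Call the result $y_t$.

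While $y_i$ rises we have $x(i)<1$. Thus $r_a<1$ for all $a\in\mathcal A_i$, which preserves condition 2. If $i\in B$, the left side of condition 3 grows at rate at most $(q/\alpha)x(i)<q/\alpha$, because $y^B\le y$. If $i\notin B$, neither side changes. So $(c_t,y_t)$ is admissible, and $y_t\ge\mathbb E_t\,y_{t+1}$.

*Step 2: the fees cover the optimum.* Fix a history and drop the index $t$. Let $B=\{i:x(i)\ge1\}$. The values $x(i)$ only grew during Step 1, so $y_i=d_i$ for $i\notin B$.

Call $a$ *heavy* if $r_a\ge\frac12$. Put $x'_a=x_a$ for heavy actions and $x'_a=0$ otherwise, and define $x'(i)$ accordingly. Then $x'(i)\ge x(i)-m2^{-(q-1)}\ge x(i)-\frac12$, so $2x'$ is a fractional cover of $B$.

Let $W=\sum_a c(a)x'_a$, which is at most $2\sum_{a\text{ heavy}}\Psi_a(y)$. Convexity gives
$$\Psi_a(y)\le\Psi_a(y^B)+\frac q\alpha\,x_a\,y(f(a)\setminus B).$$
Sum over heavy actions and apply condition 3 to obtain
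$$W\le\frac{2q}{\alpha}\Big(y(B)+\sum_{i\notin B}d_i\,x'(i)\Big).\tag{2}$$

We now build a cover in three parts.

- Cover $B$ at cost at most $2H_nW$. This is possible because a cheapest cover costs at most $H_n$ times any fractional cover [Chv79].
- Buy each action $a$ independently with probability $x'_a\le 1$, at expected cost $W$.
- Buy a cheapest action for each agent $i\notin B$ who is still uncovered. As $x'(i)<1$, this happens with probability at most $e^{-x'(i)}\le1-x'(i)/2$.

By (2) and the choice of $\alpha$,
$$\mathsf{OPT}\le(2H_n+1)W+\sum_{i\notin B}d_i\Big(1-\frac{x'(i)}2\Big)\le\frac{y(B)}2+\sum_{i\notin B}d_i\le y(N).$$

*Step 3: exact balance.* We define $z_t\le y_t$ with $z_t(N)=\mathsf{OPT}_t$, backwards from $z_{T+1}=0$. The vector $\mathbb E_t\,z_{t+1}$ is at most $y_t$, and its total is at most $\mathsf{OPT}_t$ by (1). The total of $y_t$ is at least $\mathsf{OPT}_t$. Choose $z_t$ on the segment between these two vectors, with total exactly $\mathsf{OPT}_t$.

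The scheme $z$ is information-proof and budget-balanced. It is voluntary by condition 1. Summing condition 2 over an optimal cover of $S$ shows that it is $\alpha$-stable. ∎

### 3.2 The optimal stability factor

We next find the best stability factor for self-financing schemes, treating single agents like any other coalition. The following lemma converts unrelated fee vectors, one for each history, into an information-proof scheme.

Its proof rests on one observation. If a coalition's share of the total is large, then the total is small compared with that coalition's own cost. The total also bounds the expected value of all future inspections, so little remains to be charged in advance.

**Lemma 3.2.** *Consider a general cost-sharing game, a positive non-decreasing function $h$ on the positive integers, and a real $K>n$. Suppose that each history has a vector $p_t\ge0$ with $p_t(S)\le h(|S|)\,C_t(S)$ for all non-empty $S$. Suppose that $V_t=p_t(N)$ satisfies $V_t\ge\mathbb E_tV_{t+1}$. Then there is an information-proof, $\alpha$-stable scheme with $y_t(N)=V_t$, where*
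$$\alpha=\frac1{1-n/K}\Big(h(1)+\int_1^Kh(\lceil x\rceil)\,\frac{dx}x\Big).$$

*Proof.* Set $V_{T+1}=0$ and $D_s=V_s-\mathbb E_sV_{s+1}\ge0$. Then
$$\mathbb E_t\sum_{s=t}^TD_s=V_t.\tag{3}$$
If $V_s>0$, obtain $\sigma_s$ from $p_s/V_s$ by replacing all coordinates below $1/K$ with zero. Then $\sigma_s(N)\ge1-n/K$, and we put $\pi_s=\sigma_s/\sigma_s(N)$. If $V_s=0$, then $D_s=0$, and we take $\sigma_s=0$ and $\pi_s$ uniform. Define
$$y_t=\mathbb E_t\sum_{s=t}^TD_s\,\pi_s.\tag{4}$$
We have $y_t-\mathbb E_t\,y_{t+1}=D_t\pi_t\ge0$, and $y_t(N)=V_t$ by (3).

For stability, fix $t$ and $S$. For $u\in(0,1]$, let $\tau_u$ be the first stage $s\ge t$ with $\sigma_s(S)\ge u$, or $T+1$ if there is none. Applying (3) at the stopping time $\tau_u$ gives
$$\Big(1-\frac nK\Big)y_t(S)\le\mathbb E_t\sum_{s\ge t}D_s\,\sigma_s(S)\le\int_0^1\mathbb E_t\sum_{s\ge\tau_u}D_s\,du=\int_0^1\mathbb E_tV_{\tau_u}\,du.\tag{5}$$

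Suppose that $\sigma_s(S)\ge u$. Positive coordinates of $\sigma_s$ are at least $1/K$, so some $S'\subseteq S$ with $|S'|\le\lceil Ku\rceil$ has $\sigma_s(S')\ge u$. Therefore
$$uV_s\le p_s(S')\le h(\lceil Ku\rceil)\,C_s(S).$$
By (1), $C_s(S)$ is a non-negative supermartingale. Optional stopping now yields
$$\mathbb E_tV_{\tau_u}\le \frac{h(\lceil Ku\rceil)}{u}\,C_t(S).$$

Use this bound in (5) for $u\ge1/K$, and substitute $x=Ku$. For $u<1/K$ we have $\tau_u=\tau_{1/K}$, so that range contributes at most $h(1)\,C_t(S)$. ∎

**Theorem 3.3.** *Consider a general cost-sharing game with any prior and any inspection plan.*

*(a) There is an information-proof, budget-balanced, $\alpha_n$-stable scheme, where $\alpha_n=(\frac12+o(1))\ln^2n$ depends only on $n$.*

*(b) If every history has a $\gamma$-stable fee vector with total $\mathsf{OPT}_t$, then the factor can be taken to be $(1+o(1))\,\gamma\ln n$.*

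*Proof.* Take $K=n(1+\ln n)$. Part (b) is Lemma 3.2 with $h\equiv\gamma$.

For (a) we use greedy prices, as in [Chv79]. Repeatedly choose a non-empty set $Q$ of uncharged agents that minimizes $C_t(Q)/|Q|$, and charge each member this ratio. By subadditivity the total is at least $\mathsf{OPT}_t$. The $j$-th last member of $S$ to be charged pays at most $C_t(S)/j$, since at least $j$ members of $S$ were then uncharged. So $S$ pays at most $H_{|S|}C_t(S)$.

Scale these prices down to total $\mathsf{OPT}_t$, and apply Lemma 3.2 with $h(k)=H_k$. Since $H_{\lceil x\rceil}\le2+\ln x$, we may take
$$\alpha_n=\Big(1+\frac1{\ln n}\Big)\Big(1+2\ln K+\frac12\ln^2K\Big).\qquad∎$$

### 3.3 A matching lower bound

We arrange the agents in levels, each more expensive to serve than the previous one. Inspections most likely make the levels free one at a time, starting from the top. Each lower part must then be ready to pay for itself, and must be charged for this from the start. However, a single cheap action serves agents from all levels.

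**Theorem 3.4.** *(a) There are cost-sharing games with $n$ agents, at most $2n$ actions, independent costs and a fixed order of inspections, in which every information-proof, self-financing, $\alpha$-stable scheme has $\alpha\ge(\frac12-o(1))\ln^2n$.*

*(b) There are such games in which every history has a $1$-stable fee vector with total $\mathsf{OPT}_t$, and yet $\alpha\ge(1-o(1))\ln n$.*

*Proof.* Fix $\epsilon\in(0,\frac14)$ and let $\rho=\epsilon(1-\epsilon)$.

*Blocks.* We use the standard random integrality gap instance. For every large $\nu$ there is a list of $\nu$ subsets of $[\nu]$, called a *block*, with two properties. Each element lies in at least $\rho\nu$ of the sets, and the minimum size $\kappa$ of a cover satisfies
$$\rho\kappa\ge(1-\epsilon)^3\ln\nu.\tag{6}$$

To see this, put each element in each set independently with probability $\epsilon$. The first property holds with probability $1-o(1)$ by a Chernoff bound. Let $j=\lfloor(1-\epsilon)^2\ln\nu/\epsilon\rfloor$. A fixed choice of $j$ sets misses a given element with probability $(1-\epsilon)^j\ge e^{-\epsilon j/(1-\epsilon)}\ge\nu^{\epsilon-1}$. So the probability that some $j$ sets form a cover is at most $\nu^j\exp(-\nu^\epsilon)=o(1)$.

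*The game.* Put
$$L=\Big\lfloor\frac{(1-\epsilon)\ln n}{\epsilon}\Big\rfloor,\qquad k_1=1,\qquad k_{\ell+1}=\lceil(1+\epsilon)k_\ell\rceil,\qquad \nu_\ell=\Big\lfloor \frac n{Lk_\ell}\Big\rfloor.$$
From $k_{\ell+1}+1/\epsilon\le(1+\epsilon)(k_\ell+1/\epsilon)$ we get $k_\ell\le e^{\epsilon\ell}/\epsilon$. Hence, for $\ell\le L$,
$$\ln\nu_\ell\ge\ln n-\epsilon\ell-O_\epsilon(\ln\ln n).\tag{7}$$
In particular, all $\nu_\ell$ are large.

Level $\ell\in[L]$ consists of $k_\ell$ disjoint copies of a block on $\nu_\ell$ agents, with cover number $\kappa_\ell$. List its $m_\ell=k_\ell\nu_\ell$ sets as $B_{\ell,0},\dots,B_{\ell,m_\ell-1}$. For $u\in[0,1)$, create an action $a_u$ of cost $1$ with
$$f(a_u)=\bigcup_{\ell=1}^LB_{\ell,\lfloor um_\ell\rfloor}.$$
There are at most $\sum_\ell m_\ell\le n$ distinct such actions.

Also create an action $b_\ell$ available exactly to level $\ell$. Independently for each $\ell$, it costs $n^2$ with probability $1/n$ and $0$ otherwise. To reach exactly $n$ agents, add agents who share one free action of their own. The plan inspects $b_L,b_{L-1},\dots,b_2$ in this order.

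*Forced fees.* Let $P_\ell$ be the union of levels $1,\dots,\ell$, and consider stage $t=L-\ell$. The action $b_\ell$ still has expected cost $n\ge k_\ell\kappa_\ell$, and each $a_u$ supplies only one set of level $\ell$. So $\mathsf{OPT}_t\ge k_\ell\kappa_\ell$.

With probability at least $1-L/n$, all inspected actions are free. In that case stability forces every fee outside $P_\ell$ to be zero. As the scheme is information-proof and self-financing,
$$y_0(P_\ell)\ge\mathbb E\,y_t(P_\ell)\ge(1-L/n)\,k_\ell\kappa_\ell.$$

*An overcharged coalition.* Let $Y_\ell$ be the total fee of level $\ell$ at stage $0$. For uniform $u$, each agent of level $\ell$ lies in $f(a_u)$ with probability at least $\rho/k_\ell$. Since $C_0(f(a_u))\le1$, averaging over $u$ and summing by parts gives
$$\alpha\ge\rho\sum_{\ell=1}^L\frac{Y_\ell}{k_\ell}\ge\rho\sum_{\ell=1}^L\Big(\frac1{k_\ell}-\frac1{k_{\ell+1}}\Big)y_0(P_\ell)\ge\Big(1-\frac Ln\Big)\frac{\epsilon}{1+\epsilon}\sum_{\ell=1}^L\rho\kappa_\ell.\tag{8}$$
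By (7), $\epsilon\sum_\ell\ln\nu_\ell\ge\big(\frac{1-\epsilon^2}2-o(1)\big)\ln^2n$. Combining this with (6) and (8), and letting $\epsilon\to0$, proves (a).

For (b), let each block be one agent and one set, so that $\rho=\kappa_\ell=1$. Then (8) gives $\alpha\ge\big(\frac{1-\epsilon}{1+\epsilon}-o(1)\big)\ln n$.

In this game, agent $j$ of level $\ell$ can use $a_u$ exactly when $u\in[j/k_\ell,(j+1)/k_\ell)$. At any history, consider the intervals of the agents with no free action. The fewest points that meet all these intervals equals the size of a largest disjoint subfamily. Every $b_\ell$ that is not free costs at least $n$. So charging $1$ to each member of that subfamily is $1$-stable and collects $\mathsf{OPT}_t$. ∎

Theorem 3.1 is therefore optimal up to a constant factor for games with polynomially many actions. Dividing all fees by $\alpha$ restates the two theorems in terms of subsidy.

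**Corollary 3.5.** *If no coalition may be overcharged at all, the largest fraction of the optimal cost that information-proof fees can always recover is $(2+o(1))/\ln^2n$.*

## 4 Subsidy design for an unknown order of inspections

Now suppose that the central agent knows the prior, but must announce $y_t$ before it learns which inspection comes next. The scheme must be information-proof for every possible choice. Proofs for this section are in Appendix A.

For each inclusion-minimal set among $\mathcal A_1,\dots,\mathcal A_n$, select one agent who has exactly that set, and call her *essential*. Let $\Delta$ be the largest number of essential agents who share an action.

**Theorem 4.1.** *Fix the availability sets $f$. With an unknown order of inspections, the least $\alpha$ such that every prior admits an information-proof, self-financing, $\alpha$-stable scheme is exactly $\Delta$.*

One common action together with a private action for each agent gives $\Delta=n$. So fixing the order in advance improves the worst case from $n$ to about $\frac12\ln^2n$.

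Undirected networks do not need a fixed order. In a *multicast game*, each agent needs a path from her vertex to a common root. It is a *broadcast game* if every non-root vertex hosts an agent.

**Theorem 4.2.** *With an unknown order of inspections, every undirected multicast game has an information-proof, self-financing, voluntary, $2$-stable scheme. In a broadcast game, this scheme is budget-balanced and $1$-stable. Each update of the fees takes time polynomial in the size of the graph and the list of possible outcomes of the inspection.*

## 5 Data-driven design in repeated games

The constructions of Section 3 use the whole tree of histories. We now give polynomial-time algorithms for cost-sharing games, with proofs in Appendix B. Costs lie in $[0,c_{\max}]$.

Since computing $\mathsf{OPT}$ is NP-hard, we collect the amount
$$V(c)=\max\big\{p(N):\ p\ge0,\ \ p(S)\le H_{|S|}\,c(a)\ \text{ for all }a\text{ and }\emptyset\ne S\subseteq f(a)\big\}.$$
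This linear program is solvable in polynomial time, because a violated constraint can be found by sorting. Its constraints are linear in $(c,p)$, so $V$ is concave.

The prices of the greedy set cover algorithm are feasible [Chv79]. Hence $V(c)$ pays for the greedy cover, and also for an optimal cover if one can be found. Any feasible $p$ satisfies $p(S)\le H_{|S|}C_c(S)$, as one sees by splitting $S$ along an optimal cover. Lemma 3.2 thus gives an information-proof, $\alpha_n$-stable scheme $y^*$ with $y^*_t(N)=V(c_t)$.

### 5.1 Sample complexity

Formula (4) contains no nested optimization over future histories. One simulated future gives an unbiased estimate of it, with variance bounded independently of the number of inspections.

**Theorem 5.1.** *Let the action costs be independent and be inspected in a fixed order. Suppose that the central agent knows their means and holds $M\ge8n^3c_{\max}^2/\epsilon^2$ private, independent samples of the cost vector. At every history it can compute, in polynomial time, fees $\hat y_t\in\mathbb R^n$ such that*
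$$\hat y_t(N)=V(c_t),\qquad \mathbb E\,\hat y_t=y_t^*,\qquad \mathbb E\,\|\hat y_t-y_t^*\|_1\le\epsilon,$$
*where the expectations are over the samples.*

Thus the budget is always covered, and the expected Value of Information is non-negative with no error term. Only stability and the non-negativity of the fees are approximate.

### 5.2 No regret in an online sequence of games

In each of $R$ rounds, an adversary chooses a game on the same $n$ agents, a prior, and a plan of length $T$. The central agent sees neither the prior nor the plan. It sees $f$ and then $c_0,c_1,\dots,c_T$, and announces $y_t$ before seeing $c_{t+1}$.

A *veto rule* is a pair $(i,\tau)$ of an agent and a stopping rule $\tau\le T$ based on these observations. Its gain in a round is $y_{T,i}-y_{\tau,i}$, the amount that agent $i$ would have saved by ending the inspections at stage $\tau$. For example, the rules that stop at a fixed early stage form a set of size $nT$.

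**Theorem 5.2.** *For every finite set $\mathcal H$ of veto rules, there is an online algorithm whose fees are always self-financing and $\alpha_n$-stable, and for which*
$$\mathbb E\,\max_{(i,\tau)\in\mathcal H}\ \sum_{j=1}^R\big(y^{j}_{T,i}-y^{j}_{\tau,i}\big)\le\alpha_n\,c_{\max}\sqrt{2R\ln|\mathcal H|}.$$
*At each stage it evaluates the rules and solves one linear program of polynomial size.*

No smoothness assumption on the costs is needed. The guarantee is an average over rounds, and Theorem 4.1 rules out information-proofness in every single round.

## 6 Discussion

Efficiency and freedom from information avoidance can be had together without outside money. The obstacle is the ability of groups to leave. We have determined its size, including the leading constant, and shown that it depends sharply on whether inspections are planned.

Our results concern risk-neutral agents and public signals. They do not remove the hardness of finding an optimal cover or the cheapest subsidy for a given game. We also leave open whether the exact voluntary participation of Theorem 3.1 can be combined with the factor $\alpha_n$ of Theorem 3.3, or with any polylogarithmic factor that is independent of $m$.

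## Appendix A: Proofs from Section 4

**Proof of Theorem 4.1.** For the upper bound, charge $C_t(\{i\})$ to each essential agent $i$ and nothing to the others. This is information-proof by (1). It is self-financing because any cover of the essential agents covers everyone. It is $\Delta$-stable because $y_t(f(a))\le\Delta\,c_t(a)$ for every $a$.

For the lower bound, let each action independently cost $1/\delta$ with probability $\delta$, and $0$ otherwise. Let $a$ be available to $\Delta$ essential agents. For each such agent $i$, put $P_i=\{j:\mathcal A_j=\mathcal A_i\}$. These sets are disjoint subsets of $f(a)$.

Suppose that exactly the actions outside $\mathcal A_i$ are inspected. Agent $i$ still costs $1$ to serve. By minimality of $\mathcal A_i$, every agent outside $P_i$ has an inspected action. With probability at least $1-m\delta$ all inspected actions are free, and then stability and self-financing force $P_i$ to pay at least $1$. Hence $y_0(P_i)\ge1-m\delta$.

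The vector $y_0$ is announced before the order is known, so this bound holds for all $\Delta$ agents at once. Since $C_0(f(a))\le1$, we get $\alpha\ge\Delta(1-m\delta)$. Let $\delta\to0$. ∎

**Proof of Theorem 4.2.** Let $o$ be the root, and give $N\cup\{o\}$ the shortest-path distances under $c$. For $\lambda\ge0$, join all pairs at distance at most $\lambda$. For non-empty $Q\subseteq N$, let $w_c(Q)$ be the measure of the set of $\lambda$ for which $Q$ is a connected component. At most $2n$ sets have positive weight. Put
$$g_c(S)=\sum_{Q\subseteq S}w_c(Q).$$
By Kruskal's algorithm, $g_c(S)$ is the weight of a minimum spanning tree after $(N\setminus S)\cup\{o\}$ is merged into one point. It is a minimum of sums of shortest-path distances, and so is concave in $c$.

Call $y$ a *split* for $c$ if it is obtained by dividing each weight $w_c(Q)$ among the members of $Q$. A split satisfies $y(N)=g_c(N)\ge C_c(N)$, and $y(S)\ge g_c(S)$ for all $S$. Consequently
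$$y(S)\le g_c(N)-g_c(N\setminus S).$$

A forest of weight $g_c(N\setminus S)$ attaches all agents outside $S$ to $S\cup\{o\}$. Adding any tree on points of $N\cup\{o\}$ that contains $S\cup\{o\}$ connects all points. So $y(S)$ is at most the weight of any such tree. This has three consequences.

- Taking $S=\{i\}$ shows that $y$ is voluntary.
- Doubling and shortcutting an optimal Steiner tree gives $y(S)\le2C_c(S)$.
- In a broadcast game we may use the Steiner tree itself. Then $y(S)\le C_c(S)$, and $S=N$ gives budget balance.

It remains to maintain a split. Start with any split for $c_0$. Suppose that $y$ is a split for the current costs $c$, and that the next inspection leads to costs $c^\omega$ with probability $\Pr[\omega]>0$. By concavity, for all $S$,
$$y(S)\ge g_c(S)\ge\sum_\omega\sum_{Q\subseteq S}\Pr[\omega]\,w_{c^\omega}(Q).\tag{9}$$

Form a transportation problem in which agent $i$ has supply $y_i$. Each pair $(\omega,Q)$ has demand $\Pr[\omega]\,w_{c^\omega}(Q)$ and may be supplied by the members of $Q$. Inequality (9) is Hall's condition, so a maximum flow meets all demands.

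Let $y_i^\omega$ be the flow from $i$ to pairs with outcome $\omega$, divided by $\Pr[\omega]$. Then $y^\omega$ is a split for $c^\omega$, and $\sum_\omega\Pr[\omega]\,y^\omega\le y$. ∎

## Appendix B: Proofs from Section 5

**Proof of Theorem 5.1.** Fix a deterministic solver for the program defining $V$. The vector $\pi_s$ in Lemma 3.2 is then a polynomial-time function $\pi(c_s)$.

Fix a history at stage $t$. Use one sample for the outcomes of all remaining inspections. This gives a sequence $c_t,c_{t+1},\dots,c_T$, which has the true conditional distribution by independence. Put $V_s=V(c_s)$, $V_{T+1}=0$, and
$$Z=\sum_{s=t}^T(V_s-V_{s+1})\,\pi(c_s).$$
Then $Z(N)=V_t$ by telescoping, and $\mathbb E Z=y_t^*$ by (4). Let $\hat y_t$ be the average of $Z$ over the $M$ samples.

For the error bound, note that $V_s\le U:=nc_{\max}$. Let $X=\sum_{s\ge t}D_s$. By (3),
$$\mathbb EX^2\le2\,\mathbb E\sum_{s\ge t}D_s\sum_{s'\ge s}D_{s'}=2\,\mathbb E\sum_{s\ge t}D_sV_s\le2U^2.$$
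The variables $\xi_s=\mathbb E_sV_{s+1}-V_{s+1}$ are martingale differences with sum $V_t-X$. Hence $\sum_s\mathbb E\xi_s^2=\operatorname{Var}X\le2U^2$.

Write $Z=\sum_sD_s\pi_s+\sum_s\xi_s\pi_s$, where $\|\pi_s\|_2\le1$. The first sum has Euclidean norm at most $X$. The terms of the second sum are orthogonal in $L^2$. Therefore $\mathbb E\|Z\|_2^2\le8U^2$, and Cauchy–Schwarz gives
$$\mathbb E\,\|\hat y_t-y_t^*\|_1\le\sqrt{8nU^2/M}\le\epsilon.\qquad∎$$

**Proof of Theorem 5.2.** Let
$$P(c)=\{y\ge0:\ y(N)=V(c),\ \ y(f(a))\le\alpha_n\,c(a)\text{ for all }a\}.$$
Its members are self-financing and $\alpha_n$-stable, with coordinates at most $\alpha_nc_{\max}$. In each round, the scheme $y^*$ for that round's unknown prior and plan satisfies $y^*_t\in P(c_t)$.

Run exponential weights on $\mathcal H$, with the gains as rewards, and let $\lambda$ be the distribution for the current round. The average gain under $\lambda$ is $\sum_{t=0}^Tw_t\cdot y_t$, where
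$$w_{t,i}=-\sum_{(i,\tau)\in\mathcal H}\lambda_{i,\tau}\,\mathbb I[\tau=t]\quad(t<T),\qquad w_{T,i}=\sum_{(i,\tau)\in\mathcal H}\lambda_{i,\tau}\,\mathbb I[\tau<T],$$
and the sums run over the rules of agent $i$. The vector $w_t$ is known at stage $t$. The algorithm chooses $y_t\in P(c_t)$ to minimize $w_t\cdot y_t$.

On every realization, $\sum_tw_t\cdot y_t\le\sum_tw_t\cdot y^*_t$. The right side is the average gain of the veto rules against $y^*$. Its expectation given the earlier rounds is at most zero, by optional stopping.

For rewards in an interval of length $b$, exponential weights has regret at most $b\sqrt{(R/2)\ln|\mathcal H|}$ on every sequence [CL06, Theorem 2.2]. Take $b=2\alpha_nc_{\max}$ and take expectations. ∎
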